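# Cost-Minimizing Contributions in Federated Learning: A Doubly Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner must decide how many labeled examples to buy from each of $k$ heterogeneous agents so that empirical risk minimization on the pooled data meets every agent's PAC target. For fixed confidence and equal costs, Procaccia, Shao and Shapira approximate the cheapest such allocation within $O(\log|\mathcal H|)$ for a finite class and $O(d^2\log^2(kd/\varepsilon))$ for a class of VC dimension $d$. We give a new linear program that improves these factors to $O(d\log\log|\mathcal H|)$ and $O(d\log\log(k/\varepsilon))$. As with the earlier program, rounding adds at most one example per agent. Under standard complexity assumptions, the doubly logarithmic factor is optimal for every fixed $d$, and the dependence on $d$ is optimal up to a factor $\log d$.

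## 1 Introduction

In federated learning, agents with different data distributions train one model, and each judges it on its own distribution. An example supplied by one agent may help several others, and some agents' examples are cheaper than others'. Whoever coordinates the federation must therefore decide where to spend the labeling budget.

Procaccia, Shao and Shapira (2025) formalize this as finding the cheapest contribution vector that meets a PAC requirement for every agent. Their main algorithmic result, on which their payment mechanism rests, is a linear program (LP) with approximation factors

$$
1+\frac{\ln|\mathcal H|}{\ln(1/\delta)}
\qquad\text{and}\qquad
O\!\left(\frac{d^2\ln^2\!\big(c_{\max}kd/(c_{\min}\varepsilon\delta)\big)}{\ln(1/\delta)}\right)
\tag{1}
$$

for finite and infinite classes, respectively. That LP constrains each pair of hypotheses separately and takes a union bound. It cannot tell whether many wrong hypotheses are refuted by one example or each needs its own. This loses a logarithmic factor even when $d=1$. We ask: *how close to the optimum can an efficient planner get by exploiting the overlap among wrong hypotheses?*

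**Our Results.** Section 2 recalls the model. Section 3 proves two hardness results (Theorem 1): a factor of order $\log\log(1/\varepsilon)$ is unavoidable for $d=1$, and a factor of order $d/\log d$ is unavoidable in general. Section 4 gives our main result (Theorem 2), an LP with approximation factor

$$
O\!\left(d\,\ln\!\Big(2+\frac{\Lambda}{\ln(1/\delta)}\Big)\right),
\qquad
\Lambda=\min\Big\{\ln\frac{\sum_i c_i}{c_{\min}\,\varepsilon},\ \frac{\ln|\mathcal H|}{d}\Big\}.
\tag{2}
$$

Compared with the second bound in (1), $d^2$ becomes $d$, and the squared logarithm becomes a double logarithm. For finite classes, taking the cheaper of our vector and the earlier one gives the factor $O\big(1+d\ln(1+\frac{\ln|\mathcal H|}{d\ln(1/\delta)})\big)$. This is never of larger order than the first bound in (1), and it is exponentially smaller for fixed $d$ and $\delta$.

Both (1) and (2) are purely multiplicative when the programs are solved over the integers. Solving them fractionally and rounding up adds at most $\sum_i c_i$, a term left implicit in the earlier work. Corollary 1 removes this term in polynomial time, with a factor that still improves the second bound in (1) by order $d$. Corollary 2 implements our LP for infinite classes from unlabeled samples.

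**Related Work.** Blum et al. (2017) introduced collaborative PAC learning, and Blum et al. (2021) studied equilibria among agents with accuracy requirements. We know of no earlier improvement of (1). In other models, Harding et al. (2026) study budgeted sampling from biased sources, and Wang (2026) allocates calls to stochastic covering oracles against a union-bound benchmark.

Rounding a covering LP with $\varepsilon$-nets gives an $O(d\log \mathrm{OPT})$ approximation for hitting set (Brönnimann and Goodrich, 1995; Even et al., 2005). There the algorithm chooses points, whereas our planner chooses only distributions. Our analysis uses the symmetrization method of Vapnik and Chervonenkis (1971), with a large ghost sample as in Shawe-Taylor et al. (1993).

Our lower bound on the optimum combines minimax duality with a weighted second moment. The first parallels the duality between fractional covers and spread measures (Talagrand, 2010), and the second is familiar from percolation on trees (Lyons, 1992). Balogh et al. (2024) and Shangguan (2026) prove threshold theorems for bounded VC dimension, and the latter also singles out points of large marginal probability, as we do. Those theorems lose a constant factor in the density of a random set. They do not directly apply here, since the set of unsampled points can have density close to one.

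## 2 Model

### 2.1 Agents and Learning Protocol

We use the model of Procaccia et al. (2025). Agent $i\in[k]$ has a distribution $\mathcal D_i$ on $\mathcal X$ and a cost $c_i>0$ per example. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has known VC dimension $d\ge1$; an upper bound on it serves equally well. Infinite classes are assumed to satisfy the usual measurability conditions.

Under a contribution vector $\mathbf m\in\mathbb N^k$, agent $i$ supplies $m_i\ge0$ independent draws from $\mathcal D_i$, labeled by an unknown $h^\star\in\mathcal H$. The server may output any consistent hypothesis. An instance is *explicit* if $\mathcal X$ is finite, $\mathcal H$ and the distributions are given as tables, and all numbers are rational.

### 2.2 The Planner's Objective

Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Write $\mathrm{DIS}(h,h')=\{z:h(z)\ne h'(z)\}$. Each target $h^\star$ and agent $i$ define a *bad family*

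$$
\{\mathrm{DIS}(h,h^\star):h\in\mathcal H,\ \mathcal D_i(\mathrm{DIS}(h,h^\star))>\varepsilon\}.
$$

It has VC dimension at most $d$, because symmetric difference with a fixed set preserves shattering.

Let $\mathrm{miss}(\mathbf m,\mathcal F)$ be the probability that some member of $\mathcal F$ contains no pooled example. The vector $\mathbf m$ is *feasible* if $\mathrm{miss}(\mathbf m,\mathcal F)\le\delta$ for every bad family $\mathcal F$. This is exactly the $(\varepsilon,\delta)$-requirement of every agent. Let $\mathrm{OPT}$ be the least cost $\mathbf c^\top\mathbf m$ of a feasible vector. Splitting a sample into independent batches gives

$$
\mathrm{miss}(r\mathbf m,\mathcal F)\le \mathrm{miss}(\mathbf m,\mathcal F)^r\qquad(r=1,2,\dots).
\tag{3}
$$

**Warm-Up Example.** Let $\mathcal H$ consist of the zero function and the indicators of $\{z_0,z_a\}$ for $a\in[N]$, so $d=1$. Agent 1 is uniform on $z_1,\dots,z_N$. Agent 2 has mass $1/(2N)$ on $z_0$ and the rest on an irrelevant point. Take unit costs, $\delta=1/2$ and $\varepsilon<1/(2N)$.

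Every disagreement region is likelier under $\mathcal D_1$ than under $\mathcal D_2$, so the fractional pairwise LP buys only from agent 1. Any feasible multiple of that solution must collect all $N$ coupons, at cost $\Omega(N\log N)$. Yet $(N,2N)$ is feasible: $z_0$ identifies the zero target, and $z_a$ identifies the $a$-th other target. A better LP must value examples more highly when they fall in a small region shared by many bad sets.

## 3 The Limits of Efficient Planning

Say that an algorithm has *factor $\rho$ up to rounding* if it returns a feasible vector of cost at most $\rho\,(\mathrm{OPT}+\sum_ic_i)$. Our lower bounds hold even for this weak guarantee.

**Theorem 1 (Hardness of approximation).** *Fix $\delta\in(0,1/2]$. The following hold for deterministic polynomial-time algorithms on explicit instances with unit costs.*

- *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no algorithm has factor $o(\log\log\max\{|\mathcal H|,1/\varepsilon\})$ up to rounding, even when $d=1$ and $k\le1/\varepsilon$.*
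- *Under the Exponential Time Hypothesis, no algorithm has factor $o(d/\log d)$ up to rounding, even when $d=\lfloor\log_2|\mathcal H|\rfloor$.*

The first reduction encodes each edge of a hypergraph as a tree whose levels belong to the edge's vertices. The branching grows doubly exponentially, so one well-sampled level suffices but many poorly sampled levels do not. The proof is in Appendix A.

## 4 Approximation via a Multiscale Linear Program

### 4.1 The Program

By the $\varepsilon$-net theorem, a region that receives $e^{O(t)}$ examples is dealt with once each bad set expects about $dt$ examples inside it. Our program chooses one such region for each of a few values of $t$.

Put $L=\ln(1/\delta)$ and $\kappa=\sum_ic_i/c_{\min}$, and take $\Lambda$ from (2). Define

$$
t_j=2^jL,\qquad J=\min\{j\ge1:t_j\ge\Lambda\},\qquad \ell_t(p)=\min\{-\ln(1-p),\,t\}.
$$

Then $J=O(\ln(2+\Lambda/L))$ and $t_j\ge\ln4$. For $\mathbf x\in\mathbb R^k_{\ge0}$, let $\mu_{\mathbf x}=\sum_ix_i\mathcal D_i$.

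**Definition 1 (Certificate).** A *certificate* for $\mathbf x$ consists of measures $0\le\sigma_j\le\mu_{\mathbf x}$ and vectors $0\le\mathbf y^j\le\mathbf x$, for $j\in[J]$, such that

$$
\sigma_j(\mathcal X)\le e^{2t_j}\quad\text{and}\quad\|\mathbf y^j\|_1\le e^{2t_j}\qquad\text{for all }j<J.
$$

The *credit* it gives to a set $A$ is

$$
\mathrm{cr}(A)=\sum_{j=1}^J\frac1{t_j}\Big(\sigma_j(A)+\sum_{i=1}^k y^j_i\,\ell_{t_j}(\mathcal D_i(A))\Big).
$$

The measure $\sigma_j$ is the region chosen at scale $j$. The vector $\mathbf y^j$ accounts for agents whose examples land in $A$ with probability close to one.

Fix an integer $\bar m\in[t_J/\varepsilon,\,2t_J/\varepsilon]$. The program is

$$
\begin{aligned}
\min_{\mathbf x\ge0}\quad&\mathbf c^\top\mathbf x\\
\text{s.t.}\quad&\text{for each bad family }\mathcal F,\text{ some certificate for }\mathbf x\text{ has }\mathrm{cr}(A)\ge\tfrac18\text{ for all }A\in\mathcal F,\\
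&\mathbf c^\top\mathbf x\le \bar m\textstyle\sum_ic_i .
\end{aligned}
\tag{4}
$$

The constraints are jointly linear in $\mathbf x$ and the certificates. On an explicit instance there are at most $k|\mathcal H|$ certificates, each with $J(|\mathcal X|+k)$ variables.

**Theorem 2 (Doubly logarithmic approximation).** *For every class of VC dimension $d$, finite or infinite:*

- *Program (4) has a solution $\mathbf x\in\mathbb N^k$ of cost at most $3\,\mathrm{OPT}$.*
- *For every $\mathbf x$ satisfying the constraints of (4), the vector $\lceil4000\,dJ\,\mathbf x\rceil$ is feasible.*

*Hence an optimal integral solution yields a $12000\,dJ$-approximation. On explicit instances, a deterministic polynomial-time algorithm returns a feasible vector of cost at most*

$$
12000\,dJ\cdot\mathrm{OPT}+\sum_ic_i .
$$

The proof is in Appendix B. For the first item, we show that if a vector has no certificate, then duality yields a distribution over bad sets whose chances of being missed are weakly correlated. One of them is then missed too often. For the second, each bad set earns a fair share of its credit at some scale, and we treat that scale by thinning the sample.

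For fixed $d$ and $\delta$, Theorems 1 and 2 show that the best polynomial-time factor up to rounding is $\Theta(\log\log|\mathcal H|)$. With unit costs, in terms of $k$ and $\varepsilon$, it is $\Theta(\log\log(k/\varepsilon))$.

### 4.2 Rounding and Infinite Classes

The term $\sum_ic_i$ matters when the optimum buys nothing from most agents. Randomized rounding removes it.

**Corollary 1.** *On explicit instances, a randomized polynomial-time algorithm returns, with probability at least $2/3$, a feasible vector of cost $O\big(J(d\ln(2k)+L)\big)\cdot\mathrm{OPT}$.*

This factor is $O(d(\ln(\kappa/\varepsilon)+L)^2/L)$, which is smaller than the second bound in (1) by order at least $d$.

For an infinite class, (4) is infinite-dimensional, but the planner can solve it on unlabeled data. Write $\mathrm{OPT}_{\varepsilon'}$ for the optimum at accuracy $\varepsilon'$.

**Corollary 2.** *Let $\eta\in(0,1/2]$. Suppose the planner receives $N=\mathrm{poly}(d,\kappa,1/\varepsilon,1/\delta,1/\eta)$ unlabeled draws from each agent, together with the at most $(kN+1)^d$ labelings that $\mathcal H$ induces on them. In time polynomial in this input, it can compute a vector that, with probability at least $2/3$, is feasible at accuracy $\varepsilon$ and costs at most*

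$$
O\Big(d\ln\Big(2+\frac{\ln(\kappa/\varepsilon)}{L}\Big)\Big)\cdot\mathrm{OPT}_{(1-\eta)\varepsilon}+\sum_ic_i .
$$

A planner that sees only samples needs some slack $\eta$, because the optimum jumps when the mass of a disagreement region crosses $\varepsilon$.

## 5 Discussion

**Payments.** Our allocation can be paired with the pay-what-you-contribute rule of Procaccia et al. (2025). Costs are reimbursed, and truthful reports lead to a feasible vector. So when the others report truthfully, no agent gains by misreporting.

**Information.** The earlier LP needs only pairwise disagreement probabilities. Ours uses the distributions themselves, as the full-information model allows, or unlabeled samples. We do not know whether pairwise statistics suffice to achieve (2) efficiently.

**Low confidence.** For $\delta>1/2$, run the algorithm with $\delta=1/2$. By (3), this multiplies the factor by at most $\lceil\ln2/\ln(1/\delta)\rceil$.

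**Remaining gaps.** Theorem 1 treats the two factors in (2) separately and does not show that their product is necessary. We also do not claim that Corollary 1 is tight, and we have not optimized constants.

## A Details and Proofs for Section 3

By (3), the optimum for any fixed $\delta\le1/2$ is within a constant factor of the optimum for $\delta=1/2$. We therefore take $\delta=1/2$. In both constructions, any probability mass left unspecified lies on a point that every hypothesis labels zero.

### A.1 Tools

**Empty cells.** If $Q$ points each have mass $p\le1/2$, then

$$
\Pr[\,m\text{ draws hit all }Q\text{ points}\,]\le e^{2mp}/Q.
\tag{5}
$$

Indeed, the number of missed points has mean $Q(1-p)^m\ge Qe^{-2mp}$. Its variance is at most its mean, since $1-2p\le(1-p)^2$. Chebyshev's inequality gives (5).

**Label Cover.** An instance is a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U,\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$. Its value is the largest fraction of edges $e=uv$ on which one labeling $\alpha$ satisfies $\pi_e(\alpha_u)=\alpha_v$. For any integer $r\ge3$, possibly depending on $n$, a 3SAT formula of size $n$ reduces to an instance of value $1$ if it is satisfiable and at most $r^{-8}$ otherwise. We use two such reductions.

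- **(LC1)** The time is $n^{O(\log r)}$, and both alphabets have size $\mathrm{poly}(r)$ (Arora et al., 1998; Raz, 1998).
- **(LC2)** The time is $\mathrm{poly}(n)2^{\mathrm{poly}(r)}$, with $|E|\le\mathrm{poly}(n,r)$ and $|\Sigma_V|\le\mathrm{poly}(r)$ (Moshkovitz and Raz, 2010).

Suppose vertices have lists of at most $r(r+2)$ labels, and at least half the edges have a satisfying pair in their lists. Choosing random labels from the lists gives value at least $1/(2r^2(r+2)^2)>r^{-8}$, so the formula is satisfiable. We call this *list decoding*.

**Control by two points** (Talagrand, 1995, Theorem 3.1.1). Let $\Omega$ be a subset of a finite product probability space, and let $a$ be a random point. Then

$$
\Pr\Big[\min_{b,b'\in\Omega}\big|\{\alpha:a_\alpha\notin\{b_\alpha,b'_\alpha\}\}\big|\ge s\Big]\le2^{-s}\Pr[\Omega]^{-2}.
\tag{6}
$$

Hardness of hypergraph vertex cover within a factor linear in the edge size is due to Dinur et al. (2005). We prove the form we need.

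**Lemma 1.** *In time $n^{O(\log r)}2^{\mathrm{poly}(r)}$, a formula can be mapped to a hypergraph with nonempty edges of size at most $4r$ and positive integer vertex weights of total $W$, with the following property. If the formula is satisfiable, some vertex cover has weight $W/r$. Otherwise every vertex cover has weight greater than $W/8$.*

*Proof.* Start from (LC1). Replace each vertex $v$, with alphabet $\Sigma_v$, by a block $\mathbb Z_r^{\Sigma_v}$. Spread weight $\deg(v)\,r^{\max\{|\Sigma_U|,|\Sigma_V|\}}$ evenly over the block. An element $a$ *marks* the label $\alpha$ if $a_\alpha=0$.

For $e=uv$, a set of at most $4r$ elements from the two blocks is a hyperedge if, for every $\alpha\in\Sigma_U$, it contains an element of block $u$ marking $\alpha$ or an element of block $v$ marking $\pi_e(\alpha)$. Given a satisfying labeling, the elements that mark their block's label form a cover of weight $W/r$.

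Conversely, take a cover of weight at most $W/8$. Call $v$ *good* if the cover contains at most half of its block. The other vertices have total degree at most $|E|/2$, so at least half the edges have two good ends.

For good $v$, let $\Omega$ be the part of its block outside the cover. Apply (6) with $s=r+2$, where the bound is at most $2^{-r}<1/r$. It follows that for some $a$, each of the $r$ shifts of $a$ by a constant vector is matched by two points of $\Omega$ on all but at most $r+2$ coordinates. Every label is marked by one of these shifts. Hence $2r$ points of $\Omega$ mark all but at most $r(r+2)$ labels. Let the unmarked labels be the list of $v$.

For an edge with two good ends, the at most $4r$ chosen points avoid the cover, so they do not form a hyperedge. The two lists therefore contain a satisfying pair, and list decoding applies. ∎

### A.2 Proof of Theorem 1, First Item

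**Construction.** Apply Lemma 1 with $r=\lceil\log_2\log_2n\rceil$, and write $w_v$ for the weights. Let $N$ be the maximum of $W$, $2^{r+10}$ and the number of hyperedges. Put

$$
s_j=2^j\lceil\log_2N\rceil,\qquad M=r\,8^{s_{4r}},\qquad\varepsilon=1/(NM).
$$

The agents are the vertices, so $k\le W\le1/\varepsilon$. For each hyperedge $\{v_1,\dots,v_q\}$, build a rooted tree of depth $q$ in which each node at depth $j-1$ has $2^{s_j}$ children. A node at depth $j\ge1$ has mass $s_j/(w_{v_j}M)>\varepsilon$ under agent $v_j$ and mass zero under the others. The forest has at most $2^{s_0+\dots+s_j}\le4^{s_j}$ nodes at depth $j$, so no agent uses more than half its mass.

The class consists of the zero function and the indicators of the root-to-leaf paths, with the roots omitted. No path contains two incomparable nodes, or a node without its non-root ancestors. Thus $d=1$.

**Satisfiable case.** Let $C$ be a cover of weight $W/r$, and set $m_v=w_vM(3\cdot\mathbf 1[v\in C]+1/r)$.

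If the target is a path, seeing its leaf eliminates every other hypothesis. The leaf is missed with probability at most $e^{-s_1/r}\le1/2$. If the target is zero, it suffices to see every node that belongs to an agent in $C$. This fails with probability at most $\sum_{j\ge1}4^{s_j}e^{-3s_j}\le1/2$. So $\mathbf m$ is feasible, and $\mathrm{OPT}+k\le5MW/r$.

**Unsatisfiable case.** Suppose $\|\mathbf m\|_1\le MW/32$. The vertices with $m_v\ge w_vM/4$ have weight at most $W/8$, so some hyperedge $\{v_1,\dots,v_q\}$ avoids them. Walk down its tree, always moving to an unsampled child. Different levels belong to different agents and are sampled independently. By (5), the walk gets stuck with probability at most

$$
\sum_{j\ge1}e^{s_j/2}2^{-s_j}<1/2.
$$

Otherwise it finds a path that is consistent with the zero target and has error above $\varepsilon$ for agent $v_1$. Hence $\mathrm{OPT}>MW/32$.

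A factor of $r/160$ therefore decides satisfiability. Since $s_{4r}=\mathrm{polylog}\,n$, the construction takes time $2^{\mathrm{polylog}\,n}$, and $\log\log\max\{|\mathcal H|,1/\varepsilon\}=\Theta(r)$. ∎

### A.3 Proof of Theorem 1, Second Item

**A covering instance.** We follow Lund and Yannakakis (1994), using universal sets as in Naor et al. (1995). Apply (LC2) with $r=\lceil n^\theta\rceil$ for a small constant $\theta>0$.

Choose a family $\mathcal T$ of subsets of $\Sigma_V$ such that, for any two disjoint sets of at most $r$ labels each, some $T\in\mathcal T$ avoids the first and contains the second. A random $T$ serves a given pair with probability at least $4^{-r}$. Greedy selection therefore gives $|\mathcal T|=2^{O(r)}$ in time $2^{\mathrm{poly}(r)}$.

Form a hypergraph whose vertices are the pairs $(v,\alpha)$ of a Label Cover vertex and a label, with weight $\deg(v)$. For each $e=uv$ and $T\in\mathcal T$, include the hyperedge

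$$
\{(u,\alpha):\pi_e(\alpha)\in T\}\cup\{(v,\alpha):\alpha\notin T\}.
$$

Let $\mathcal E$ be the set of hyperedges and $\tau=2|E|$. A satisfying labeling gives a cover of weight $\tau$, which has at most $\tau$ vertices.

Conversely, read a cover of weight at most $r\tau/4$ as a system of lists. Vertices with more than $r$ labels have total degree at most $|E|/2$. Every edge that avoids them has a satisfying pair, since otherwise some $T$ gives an uncovered hyperedge. By list decoding, the formula is satisfiable.

**Construction.** Put $Q=2^{r+3}$ and $b=\lceil\ln(2\tau)\rceil$. There is one agent for each hypergraph vertex $z$, and one helper. Let $M$ be the least multiple of $\tau$ that is at least $\max\{2|\mathcal E|Q,\tau b,k\}$, and let $\varepsilon=1/(2M)$.

Agent $z$, of weight $w_z$, has mass $\tau b/(w_zM)$ on the point $z$. The helper has mass $1/M$ on each point of $\mathcal E\times[Q]$. The class consists of the zero function and the indicators of $A\cup\{(A,a)\}$ for $(A,a)\in\mathcal E\times[Q]$. By adding shattered points of mass zero, we arrange that $d=\lfloor\log_2|\mathcal H|\rfloor=\Theta(r)$.

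**Satisfiable case.** Buy $M$ examples from the helper and $w_zM/\tau$ from each $z$ in the cover. A nonzero target is identified by its point $(A,a)$, which is missed with probability at most $1/e$. The zero target is identified once the whole cover is seen, which fails with probability at most $\tau e^{-b}\le1/2$. Thus $\mathrm{OPT}+k\le3M$.

**Unsatisfiable case.** Suppose $\|\mathbf m\|_1\le rM/(16b)$. The sampled vertices have expected weight at most $r\tau/16$. With probability at least $3/4$, their weight is at most $r\tau/4$, so they miss some $A\in\mathcal E$. The helper's sample is independent of these vertices, and by (5) it misses some $(A,a)$ with probability at least $7/8$. So the helper's requirement fails for the zero target with probability at least $21/32$. Hence $\mathrm{OPT}>rM/(16b)$.

A factor of $r/(48b)=\Omega(d/\log d)$ therefore decides satisfiability in time $2^{\mathrm{poly}(r)}$. For small $\theta$, this contradicts the Exponential Time Hypothesis. ∎

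## B Details and Proofs for Section 4

### B.1 Feasible Vectors Have Certificates

**Lemma 2.** *If $\mathbf m\in\mathbb N^k$ and $\mathrm{miss}(\mathbf m,\mathcal F)\le\delta^3$, then some certificate for $\mathbf m$ gives every member of $\mathcal F$ credit at least $1/8$.*

*Proof.* Suppose not. Discard the agents with $m_i=0$, and write $\mu=\mu_{\mathbf m}$.

**Duality.** Identify each $\sigma_j$ with its density in $L^2(\mu)$. The certificates then form a convex, weakly compact set, and each credit is a continuous linear functional. By compactness, some finite subfamily already has no certificate. The minimax theorem gives a finitely supported distribution $\nu$ on $\mathcal F$ such that

$$
\mathbb E_{A\sim\nu}\,\mathrm{cr}(A)<1/8\quad\text{for every certificate.}
\tag{7}
$$

**A certificate built from $\nu$.** Call points and agents *items*. A set $B$ *holds* the point $z$ if $z\in B$, and holds the agent $i$ if $\mathcal D_i(B)>1/2$. Let $f(\omega)$ be the probability that $B\sim\nu$ holds the item $\omega$. For $j<J$, let $Z_j$ and $I_j$ be the sets of points and agents with $f\ge e^{-t_j}$. Let $Z_J$ and $I_J$ contain all points and all agents.

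We claim that $\sigma_j=\mu|_{Z_j}$ and $\mathbf y^j=\mathbf m|_{I_j}$ form a certificate. If one of them exceeded its budget, we could scale it to mass exactly $e^{2t_j}$ and set all other components to zero. Since $\ell_{t_j}(p)\ge\ln2$ for $p>1/2$, the resulting certificate would have expected credit at least $e^{2t_j}e^{-t_j}\ln2/t_j\ge1$, contradicting (7).

Fix the certificate just defined. By (7) and Markov's inequality, $\mathcal G=\{A:\mathrm{cr}(A)<1/4\}$ has $\nu(\mathcal G)\ge1/2$. Let $\nu'$ be $\nu$ conditioned on $\mathcal G$.

Set $t(\omega)=t_j$ for the least $j$ with $\omega\in Z_j\cup I_j$. If this $j$ is at least $2$, then $f(\omega)<e^{-t_{j-1}}=e^{-t(\omega)/2}$. If $j=1$, then $f(\omega)\le1=\delta^{-1}e^{-t(\omega)/2}$. In both cases,

$$
\Pr_{B\sim\nu'}[B\text{ holds }\omega]\le2\delta^{-1}e^{-t(\omega)/2}.
\tag{8}
$$

For $A\in\mathcal G$, put $g_i(A)=-\ln(1-\mathcal D_i(A))$. Since $m_i\ge1$ and $\mathrm{cr}(A)<1$, the truncation in $\ell_{t(i)}(\mathcal D_i(A))$ is inactive. Hence every $g_i(A)$ is finite, and

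$$
\int_A\frac{d\mu(z)}{t(z)}+\sum_i\frac{m_i\,g_i(A)}{t(i)}\le\mathrm{cr}(A)<\frac14 .
\tag{9}
$$

**Correlations.** Let $E_A$ be the event that the sample misses $A$. It has positive probability for $A\in\mathcal G$. For $A,B\in\mathcal G$, consider

$$
R(A,B)=\frac{\Pr[E_A\cap E_B]}{\Pr[E_A]\Pr[E_B]}.
$$

Let $a,b,p$ be the $\mathcal D_i$-masses of $A$, $B$ and $A\cap B$. Each draw from agent $i$ contributes to $R(A,B)$ the factor

$$
\frac{1-a-b+p}{(1-a)(1-b)}=1+\frac{p-ab}{(1-a)(1-b)}.
$$

If $b\le1/2$, this is at most $1+2p$, because $p-ab\le p(1-a)$. In all cases it is at most $1/(1-a)$, because $p\le a$. Therefore

$$
\ln R(A,B)\le2\mu(A\cap B)+\sum_im_i\,g_i(A)\,\mathbf 1[B\text{ holds }i]
=\int\frac{t(\omega)}2\,\mathbf 1[B\text{ holds }\omega]\,d\lambda_A(\omega).
$$

Here $\lambda_A$ has density $4\cdot\mathbf 1_A(z)/t(z)$ with respect to $\mu$ on points, and mass $2m_ig_i(A)/t(i)$ on agent $i$. By (9), its total mass is at most one. Jensen's inequality, with the missing mass placed at exponent zero, gives

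$$
R(A,B)\le1+\int e^{t(\omega)/2}\,\mathbf 1[B\text{ holds }\omega]\,d\lambda_A(\omega).
$$

By (8), $\mathbb E_{B\sim\nu'}R(A,B)\le1+2/\delta$.

**Second moment.** Let $Y=\sum_A\nu'(A)\mathbf 1[E_A]/\Pr[E_A]$. Then $\mathbb EY=1$ and $\mathbb EY^2=\mathbb E_{A,B\sim\nu'}R(A,B)\le1+2/\delta$. By Cauchy–Schwarz,

$$
\mathrm{miss}(\mathbf m,\mathcal F)\ge\Pr[Y>0]\ge\frac{\delta}{\delta+2}>\delta^3,
$$

a contradiction. ∎

### B.2 Certificates Yield Feasible Vectors

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be independent random elements of $\mathcal X\cup\{\bot\}$, and let $S$ be the expected number that lie in $\mathcal X$. Let $t\ge\ln4$ and $q=\lceil e^t\rceil$. Suppose $\mathcal F\subseteq2^{\mathcal X}$ has VC dimension at most $d$, and $\sum_s\ell_t(\Pr[\xi_s\in A])\ge\beta$ for all $A\in\mathcal F$. Then some member of $\mathcal F$ is missed with probability at most $4\Pi e^{-\beta/2}$, where*

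$$
\Pi=\min\Big\{|\mathcal F|,\ \sum_{a=0}^d\frac{(qS)^a}{a!}\Big\}.
$$

*Proof.* Draw an $N\times q$ array of independent entries, with row $s$ consisting of copies of $\xi_s$. The first column is the sample. Let $u(A)$ be the product, over the rows, of the fraction of entries outside $A$.

For $v\in[1/q,1]$ we have $1/q+(1-1/q)v\le\sqrt v$. This holds at both endpoints because $q\ge4$, and in between by concavity. So, given a first column that misses $A$, and writing $p_s=\Pr[\xi_s\in A]$, the conditional mean of $u(A)$ is

$$
\prod_s\Big(\frac1q+\Big(1-\frac1q\Big)(1-p_s)\Big)\le\prod_s\max\{1-p_s,e^{-t}\}^{1/2}\le e^{-\beta/2}.
$$

By Markov's inequality, the probability in the lemma is at most twice the probability that the first column misses some $A$ with $u(A)\le2e^{-\beta/2}$.

Now permute each row uniformly and independently. This preserves the law of the array and every $u(A)$. For a fixed array, the new first column misses $A$ with probability $u(A)$, and this event depends only on the trace of $A$ on the array. A union bound over traces bounds the probability in the lemma by $4e^{-\beta/2}$ times the expected number of traces.

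If $Z$ entries lie in $\mathcal X$, Sauer's lemma allows at most $\min\{|\mathcal F|,\sum_{a\le d}\binom Za\}$ traces. Since $Z$ is a sum of independent indicators with mean $qS$, we have $\mathbb E\binom Za\le(qS)^a/a!$. ∎

We will use the following bounds, which follow by treating $p\le1/2$ and $p>1/2$ separately:

$$
p\le\ell_t(p)\le2tp\qquad(t\ge1,\ 0\le p\le1).
\tag{10}
$$

**Lemma 4.** *Let $\mathcal F$ be a subfamily of a bad family, and let $\|\mathbf x\|_1\le\kappa\bar m$. Suppose a certificate for $\mathbf x$ gives every member of $\mathcal F$ credit at least $1/16$. Then $\mathbf n=\lceil4000\,dJ\,\mathbf x\rceil$ satisfies $\mathrm{miss}(\mathbf n,\mathcal F)\le\delta/2$.*

*Proof.* Put $w_j=(1/J+2^{-j})/2$, so $\sum_{j\le J}w_j\le1$. Let $\mathcal F_j$ consist of the members of $\mathcal F$ for which the $j$-th term of the credit is at least $w_j/16$. These subfamilies cover $\mathcal F$.

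Fix $j$. Write $t=t_j$, $\mathbf y=\mathbf y^j$ and $\sigma_j=\psi\mu_{\mathbf x}$ with $0\le\psi\le1$. Set $K=2000\,d/w_j$. Since $2^j\le t/\ln2\le e^t$,

$$
K\le4000\,d\min\{J,e^t\}.
\tag{11}
$$

**Thinning.** Agents with $n_i=0$ have $x_i=y_i=0$ and can be ignored. Keep each example $z$ from agent $i$ independently with probability

$$
\varphi_i(z)=\min\{1,\ K(x_i\psi(z)+ty_i)/n_i\},
$$

and replace it by $\bot$ otherwise. This can only increase the probability of missing a set.

Fix $A\in\mathcal F_j$, and let $p_i=\int_A\varphi_i\,d\mathcal D_i$. Since $Kx_i\le n_i$,

$$
n_i\ell_t(p_i)\ge n_ip_i\ge Kx_i\int_A\psi\,d\mathcal D_i .
$$

We also have

$$
2n_i\ell_t(p_i)\ge Ky_i\,\ell_t(\mathcal D_i(A)).
$$

Indeed, if $Kty_i\ge n_i$, then $p_i=\mathcal D_i(A)$, and $n_i\ge Ky_i$ gives the claim. Otherwise $n_ip_i\ge Kty_i\mathcal D_i(A)$, and (10) gives it. Adding the two inequalities and summing over $i$ yields

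$$
\sum_in_i\ell_t(p_i)\ge\frac K3\cdot\frac{t\,w_j}{16}\ge40\,dt.
$$

So Lemma 3 applies to the thinned sample with $\beta=40dt$.

**Counting traces.** We claim that $\Pi\le e^{13dt}$. If $j=J$ and $t_J\ge\ln|\mathcal H|/d$, then $\Pi\le|\mathcal H|\le e^{dt}$.

In every other case, $\sigma_j(\mathcal X)$ and $\|\mathbf y\|_1$ are at most $e^{2t}$. For $j<J$ this is part of Definition 1. For $j=J$ we must have $t\ge\ln(\kappa/\varepsilon)$, so $\|\mathbf x\|_1\le2t\kappa/\varepsilon\le2te^t\le e^{2t}$.

The expected number of kept examples is therefore $S\le K(1+t)e^{2t}\le Ke^{3t}$. By (11) and $q\le2e^t$, we get $qS\le8000\,d\,e^{5t}$. Using $\sum_{a\le d}(ud)^a/a!\le(eu)^d$ for $u\ge1$, and $\ln(8000e)<10<8t$, we obtain $\Pi\le e^{13dt}$.

**Conclusion.** Lemma 3 gives $\mathrm{miss}(\mathbf n,\mathcal F_j)\le4e^{-7dt_j}\le e^{-6t_j}$. Summing over $j$ gives $\mathrm{miss}(\mathbf n,\mathcal F)\le\sum_{j\ge1}\delta^{6\cdot2^j}\le\delta/2$. ∎

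### B.3 Proof of the Approximation Guarantee (Theorem 2)

The constant vector $\bar m\mathbf 1$ satisfies the constraints of (4), since the choice $\sigma_J=\mu_{\bar m\mathbf 1}$ gives every bad set credit at least $\bar m\varepsilon/t_J\ge1$.

Let $\mathbf m$ be an optimal contribution vector. By (3) and Lemma 2, $3\mathbf m$ has the required certificate for every bad family. Either $3\mathbf m$ also meets the last constraint of (4), or $\bar m\mathbf 1$ is cheaper. This proves the first item.

The last constraint of (4) implies $\|\mathbf x\|_1\le\kappa\bar m$, so the second item follows from Lemma 4.

On an explicit instance, (4) has polynomially many variables and constraints. The budgets $e^{2t_j}=\delta^{-2^{j+1}}$ are rational and have polynomial length, because $2^J=O(1+\Lambda)$. Round the coefficients in the credits up to rationals, by a factor of at most two. The resulting LP still has value at most $3\,\mathrm{OPT}$. Its solutions have true credit at least $1/16$, which is all that Lemma 4 needs. Solving it and rounding up gives cost at most $12000\,dJ\cdot\mathrm{OPT}+\sum_ic_i$. ∎

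### B.4 Proof of Corollary 1

Compute $\mathbf x$ and its certificates as in B.3, rounding the coefficients by a factor of at most $4/3$. Then $\mathbf c^\top\mathbf x\le3\,\mathrm{OPT}$, and all true credits are at least $3/32$. Let $T=\{i:x_i<1/J\}$ and $s=\sum_{i\in T}x_i\le k/J$. Let $\mathcal G$ consist of all disagreement regions $A$, over all pairs of hypotheses, with

$$
\sum_{i\in T}x_i\mathcal D_i(A)>\frac1{96J}.
$$

**Sets outside $\mathcal G$.** Set the coordinates in $T$ of $\mathbf x$ and of each $\mathbf y^j$ to zero, keeping the density of each $\sigma_j$ with respect to $\mu_{\mathbf x}$. By (10), a set $A\notin\mathcal G$ loses at most $3J\sum_{i\in T}x_i\mathcal D_i(A)\le1/32$ of its credit. Buy $\lceil4000dJx_i\rceil\le4001dJx_i$ examples from each $i\notin T$. By Lemma 4, for each bad family $\mathcal F$, these examples hit all of $\mathcal F\setminus\mathcal G$ with probability at least $1-\delta/2$.

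**Sets in $\mathcal G$.** Assume $\mathcal G$ is nonempty. It has VC dimension $O(d)$, by Sauer's lemma applied to pairs of hypotheses. Its members have mass above $\theta=1/(96Js)\ge1/(96k)$ under the mixture $\sum_{i\in T}x_i\mathcal D_i/s$. By the $\varepsilon$-net theorem (Blumer et al., 1989),

$$
N=O\big((d\ln(2/\theta)+L)/\theta\big)=O\big(Js\,(d\ln(2k)+L)\big)
$$

draws from this mixture hit all of $\mathcal G$ with probability at least $1-\delta/12$.

Draw $N$ indices from $T$ with probabilities $x_i/s$, and buy one example for each drawn index. By Markov's inequality, each of the following holds with probability at least $5/6$ over the indices:

- the conditional probability of missing a member of $\mathcal G$ is at most $\delta/2$;
- the cost is at most $6N\,\mathbf c^\top\mathbf x/s$.

When both hold, the combined vector is feasible and has the stated cost. ∎

### B.5 Proof of Corollary 2

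Let $\hat{\mathcal D}_i$ be the empirical distribution of agent $i$'s draws. Run the algorithm of Theorem 2 on the empirical instance with parameters $(\varepsilon-2\gamma,\delta/2)$, where $\gamma\le\varepsilon/4$ is fixed below. Call the output $\mathbf n$. Let $\mathbf m$ be optimal for the true instance at accuracy $(1-\eta)\varepsilon$.

There is a bound $M=\mathrm{poly}(d,\kappa,1/\varepsilon,1/\delta)$ on $\|\mathbf n\|_1$ and $\|3\mathbf m\|_1$ that does not depend on $\gamma$ or $N$. For $\mathbf n$ it follows from the last constraint of (4). For $\mathbf m$ it follows by comparing costs with the vector in which every agent learns alone. Set $\gamma=\min\{\eta\varepsilon/4,\ \delta/(16M)\}$.

For the analysis, fix $\bar{\mathcal H}\subseteq\mathcal H$ such that every hypothesis is within $\gamma$ of some member under all the $\mathcal D_i$. As in Procaccia et al. (2025), Haussler's (1995) packing bound for the average distribution allows $\ln|\bar{\mathcal H}|=O(d\ln(k/\gamma))$. For polynomial $N$, the following hold together with probability at least $2/3$.

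1. For every $i$, the distributions $\hat{\mathcal D}_i$ and $\mathcal D_i$ differ by at most $\gamma$ on every disagreement region.
2. For every contribution vector of norm at most $M$, and every bad family of the true instance with target in $\bar{\mathcal H}$ and accuracy $\varepsilon-\gamma$ or $(1-\eta)\varepsilon$, the miss probabilities under the true and empirical distributions differ by at most $\delta/8$.

The first is VC uniform convergence. For the second, view the empirical miss probability as a function of the $kN$ draws. Changing one draw changes it by at most $M/N$. Its mean is within $M^2/N$ of the true miss probability, because resampled points have the true law when no index repeats. McDiarmid's bounded-differences inequality and a union bound over at most $2k|\bar{\mathcal H}|(M+1)^k$ cases give the claim, since $k\le\kappa$.

Fix an agent $i$ and a target $h^\star$ with representative $\bar h$. Under either set of distributions, a sample of size at most $M$ meets $\mathrm{DIS}(h^\star,\bar h)$ with probability at most $2M\gamma\le\delta/8$. Outside this event, the two targets have the same consistent hypotheses.

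**Feasibility.** A hypothesis with true error above $\varepsilon$ against $h^\star$ has true error above $\varepsilon-\gamma$ against $\bar h$. Every hypothesis of the latter kind has empirical error above $\varepsilon-2\gamma$ against $\bar h$. Hence $\mathbf n$ fails on the true instance with probability at most $\delta/8+\delta/8+\delta/2\le\delta$.

**Cost.** A hypothesis with empirical error above $\varepsilon-2\gamma$ against $h^\star$ has true error above $\varepsilon-4\gamma\ge(1-\eta)\varepsilon$ against $\bar h$. By (3), $3\mathbf m$ fails on the empirical instance with probability at most $\delta/8+\delta/8+\delta^3\le\delta/2$. The empirical optimum is therefore at most $3\,\mathrm{OPT}_{(1-\eta)\varepsilon}$. The empirical instance has $\Lambda\le\ln(2\kappa/\varepsilon)$, so Theorem 2 gives the stated cost. ∎
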